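# THE EXACT RANGE OF CONSISTENCY OF FUNCTIONAL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional Sliced Inverse Regression estimates the directions of a multiple index model after projecting the curves onto their first $k_n$ principal components. We determine the sequences $k_n$ for which it is consistent. Given any covariance operator, with eigenvalues $\alpha_j$, consistency holds in all models with a finite fourth moment if and only if $k_n\to\infty$ and $\liminf\sqrt n\,\alpha_{k_n}>0$. We also obtain the exact condition for every other moment order $q\ge2$, assuming a mild regularity of the spectrum when $q>4$. For a Gaussian regressor, the condition is $\sum_{j\le k_n}1/\alpha_j=o(n)$ in each individual model. With only two moments no deterministic sequence works for all models, but an explicit data-driven choice is always strongly consistent.

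## 1. Introduction

Spectra, growth records and intraday prices are commonly treated as random elements of a Hilbert space $H$. To explain a real response $Y$ by such a regressor $X$, Ferré and Yao (2003) considered the model

$$Y=f((\beta_1,X),\dots,(\beta_K,X),\varepsilon)\tag{1.1}$$

and extended to it the Sliced Inverse Regression (SIR) of Li (1991). The covariance operator $\Gamma$ of $X$ has no bounded inverse, so they keep only $k_n$ empirical principal components, as do Bosq (1991) and Cardot et al. (1999). Their main result, Theorem 3.1 of their paper, is the consistency in norm of the estimated directions. It requires $E\|X\|^4<\infty$, distinct eigenvalues $\alpha_j$ of $\Gamma$, and

$$\sqrt n\,\alpha_{k_n}^2\to\infty,\qquad \frac1{\sqrt{n\alpha_{k_n}}}\sum_{j\le k_n}\frac1{\min_{i\ne j}|\alpha_i-\alpha_j|}\to0.\tag{1.2}$$

Later work has mostly changed the estimator or strengthened the assumptions. Ferré and Villa (2006) use a roughness penalty and prove convergence in the weaker norm induced by $\Gamma$. The necessary and sufficient conditions of Cook et al. (2010) concern another estimator, which does not invert $\Gamma$. Lian (2015) and Chen et al. (2023) obtain the rate found by Hall and Horowitz (2007) for the linear model, and Chen et al. show that it is minimax. They assume scores of bounded kurtosis, polynomial eigenvalue gaps and smooth directions.

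Weaker assumptions have been studied for principal component regression. Under four moments, Hörmann and Kidziński (2015) obtain consistency in norm when the retained eigenvalues and gaps are large compared with $n^{-1/6}$. For prediction, they only need the eigenvalues to be large compared with $n^{-1/2}$. Kokoszka et al. (2019) treat regularly varying curves with tail index in $(2,4)$, under conditions involving the gaps. All these conditions are only sufficient. The closest exact result known to us is finite dimensional: Lin et al. (2018) show that SIR with $p$ well-conditioned regressors is consistent if and only if $p/n\to0$.

How many components, then, can functional SIR retain? We show that the answer depends on a Schatten norm of the truncated inverse of $\Gamma$, whose index is fixed by the number of moments of $X$. The gaps do not appear. For the Brownian covariance with four moments, (1.2) requires $k_n=o(n^{1/10})$, whereas the exact range is $k_n=O(n^{1/4})$.

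Section 2 describes the model, and Section 3 gives the estimator and the results. Section 4 applies them to the usual spectra. The proofs are in the Appendix.

## 2. Functional Sliced Inverse Regression

Let $H$ be a separable, infinite dimensional real Hilbert space. We write $(x\otimes y)z=(x,z)y$, and $\|\cdot\|_\infty$ for the operator norm. Throughout, $X$ is centered, $E\|X\|^2<\infty$, and $\Gamma=E(X\otimes X)$ is injective. Its eigenvalues $\alpha_1\ge\alpha_2\ge\dots>0$ need not be distinct. Let $(V_j)$ be an orthonormal basis of eigenvectors, and $\Pi_k$ the projector onto the span of $V_1,\dots,V_k$.

In (1.1), $\varepsilon$ is independent of $X$ and the $\beta_l$ are linearly independent. Their span is the effective dimension reduction (EDR) space. We may take them $\Gamma$-orthonormal, so that $B=((\beta_l,X))_{l\le K}$ has identity covariance. We assume the usual linearity condition:

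**(A-1)** for every $b\in H$, $E((b,X)\mid B)$ is a linear function of $B$.

Identifying the coefficients of this linear function through covariances gives

$$X=\sum_{l=1}^KB_l\,\Gamma\beta_l+R,\qquad E(R\mid B,Y)=0.\tag{2.1}$$

Fix a partition $I_1,\dots,I_S$ of $\mathbb R$ with $p_s=P(Y\in I_s)>0$. Put $\mu_s=E(X\mid Y\in I_s)$ and $\tilde\Gamma_e=\sum_sp_s\,\mu_s\otimes\mu_s$. By (2.1),

$$\mu_s=\Gamma\theta_s,\qquad\text{where }\theta_s=\sum_lE(B_l\mid Y\in I_s)\,\beta_l .$$

Thus $\Gamma^{-1}\tilde\Gamma_e=\sum_sp_s\,\mu_s\otimes\theta_s$ maps $H$ into the EDR space. The directions are identified by the assumption:

**(A-2)** $\Gamma^{-1}\tilde\Gamma_e$ has $K$ distinct positive eigenvalues $\lambda_1>\dots>\lambda_K$.

The associated $\Gamma$-orthonormal eigenvectors $b_1,\dots,b_K$ form a basis of the EDR space.

By a *model* we mean a distribution of the form (1.1), together with a partition, satisfying (A-1) and (A-2). For $2\le q<\infty$, let $\mathcal M_q(\Gamma)$ be the set of all models, with any $K$ and $S$, in which $X$ has covariance $\Gamma$ and $E\|X\|^q<\infty$.

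**Remark 1.** With a fixed partition, the empirical between-slice covariance converges to $\tilde\Gamma_e$, which may differ from $\operatorname{var}E(X\mid Y)$. We therefore define the $b_l$ through $\tilde\Gamma_e$, and read the theorem of Ferré and Yao in the same way. Under (A-2), both operators yield the same EDR space.

## 3. Estimation of the EDR Space

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample. Let $\hat p_s$ be the proportion of observations in slice $s$, and $\hat\mu_s$ the mean of $X_i-\bar X$ over that slice (zero if it is empty). Put

$$\Gamma_n=\frac1n\sum_i(X_i-\bar X)\otimes(X_i-\bar X),\qquad\Gamma_{en}=\sum_s\hat p_s\,\hat\mu_s\otimes\hat\mu_s .$$

Let $(\hat\alpha_j,\hat V_j)$ be the eigenelements of $\Gamma_n$ in decreasing order, with ties broken by any measurable rule depending only on $\Gamma_n$. Let $\Gamma_{n,k}=\sum_{j\le k}\hat\alpha_j\hat V_j\otimes\hat V_j$, with generalized inverse $\Gamma_{n,k}^+$.

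The estimator $\hat\beta_{l,k}$ of Ferré and Yao is the $\Gamma_{n,k}$-normed eigenvector of $\Gamma_{n,k}^+\Gamma_{en}$ associated with its $l$th largest eigenvalue. We set it to zero if that eigenvalue vanishes. Its sign is arbitrary, and we take $(\hat\beta_{l,k},b_l)\ge0$. A sequence $(k_n)$ of positive integers is called *consistent* for a model if $\|\hat\beta_{l,k_n}-b_l\|\to_p0$ for all $l\le K$.

Our conditions involve the Schatten norms of $\Gamma_k^+=\sum_{j\le k}\alpha_j^{-1}V_j\otimes V_j$:

$$\|\Gamma_k^+\|_r=\Big(\sum_{j\le k}\alpha_j^{-r}\Big)^{1/r},\qquad\|\Gamma_k^+\|_\infty=\frac1{\alpha_k}.$$

One implication below uses the following regularity condition, which allows multiple eigenvalues:

**(A-3)** there is $C$ such that $\sum_{j>k}\alpha_j\le C\alpha_k\,\#\{j\le k:\alpha_j\le C\alpha_k\}$ for all $k$.

**Theorem 3.1.** *Let $2\le q<\infty$. Put $r=\infty$ if $q\le4$, and $r=q/(q-4)$ if $q>4$. For a deterministic sequence $(k_n)$, consider the statements:*

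*(i) $(k_n)$ is consistent for every model in $\mathcal M_q(\Gamma)$;*

*(ii) $k_n\to\infty$ and $\|\Gamma_{k_n}^+\|_r=O(n^{1-2/q})$.*

*If $q\le4$, then (i) and (ii) are equivalent for every $\Gamma$. If $q>4$, then (i) implies (ii) for every $\Gamma$, and they are equivalent under (A-3).*

For Gaussian regressors the answer holds model by model, with no condition on the spectrum.

**Theorem 3.2.** *Consider any model in which $X$ is Gaussian, and a deterministic sequence $k_n\to\infty$. Then $(k_n)$ is consistent if and only if*

$$\|\Gamma_{k_n}^+\|_1=\sum_{j\le k_n}\frac1{\alpha_j}=o(n).\tag{3.1}$$

*If (3.1) fails, then $\hat\beta_{l,k_n}$ fails to converge to $b_l$ for each $l\le K$.*

For $q=2$, statement (ii) is impossible. So even if $\Gamma$ is known, no deterministic sequence is consistent over $\mathcal M_2(\Gamma)$. A data-driven choice removes this obstruction. Fix $0<\gamma<1/2$ and put

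$$\rho_n=\frac{\max_{i\le n}\|X_i-\bar X\|^2}{\sum_{i\le n}\|X_i-\bar X\|^2},\qquad\hat k_n=\max\{k:\hat\alpha_k\ge\hat\alpha_1\rho_n^{\gamma}\},$$

with $\hat k_n=1$ if $\Gamma_n=0$.

**Theorem 3.3.** *In every model, with no moment assumption beyond $E\|X\|^2<\infty$, we have $\|\hat\beta_{l,\hat k_n}-b_l\|\to0$ almost surely for all $l\le K$.*

The proof of Theorem 3.1 also gives a rate. For $t>0$, define

$$v(t)=E\big[(1+\|X\|^2)\,\|(\Gamma+tI)^{-1}X\|^2\big],\qquad h(t)=\sum_{l\le K}\ \sum_{j:\,\alpha_j<3t}(b_l,V_j)^2 .$$

**Proposition 3.4.** *If $E\|X\|^4<\infty$, $k_n\to\infty$ and $v(\alpha_{k_n})=o(n)$, then for all $l\le K$,*

$$\|\hat\beta_{l,k_n}-b_l\|^2=O_p\big(v(\alpha_{k_n})/n+h(\alpha_{k_n})\big)=o_p(1).$$

These results are proved in Appendices 5.2 to 5.5.

**Remark 2.** The case $q=4$ is the setting of Ferré and Yao. Theorem 3.1 replaces (1.2) and the simplicity of the eigenvalues by the single condition $\liminf\sqrt n\,\alpha_{k_n}>0$, which cannot be weakened for any $\Gamma$. Whenever (ii) fails, we construct one fixed distribution for which the estimator is inconsistent. It is a linear model with Gaussian noise and two slices.

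**Remark 3.** When $q>4$ and (A-3) fails, we prove only the necessity of (ii). Also, $\hat k_n$ is designed for consistency, and we do not claim that it attains an optimal rate.

**Remark 4.** The sufficiency part of Theorem 3.1 uses known tools. Weighting by $(\Gamma+tI)^{-1}$ is familiar from the analysis of spectral regularization (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Our bound on spectral projectors follows the idea of Davis and Kahan (1970). Marcinkiewicz–Zygmund rates for $\Gamma_n$ were used by Kokoszka et al. (2019). The rule $\hat k_n$ modifies the eigenvalue threshold of Hörmann and Kidziński (2015). The main new arguments are the proofs of necessity and the use of the random level $\rho_n$.

## 4. Examples

Suppose that $\alpha_j\asymp j^{-a}$ with $a>1$. Then (A-3) holds, since $\sum_{j>k}\alpha_j\asymp k\alpha_k$, and $\|\Gamma_k^+\|_r\asymp k^{a+1/r}$. Hence a sequence $k_n\to\infty$ is consistent over $\mathcal M_q(\Gamma)$ if and only if

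$$k_n=O\Big(n^{\frac{q-2}{aq+\max(q-4,\,0)}}\Big).$$

In a Gaussian model the condition is $k_n=o(n^{1/(a+1)})$. For the covariance of Brownian motion, $a=2$, which gives the following ranges.

| Assumption on $X$ | Range given by (1.2) | Exact range |
|---|---|---|
| three moments | not covered | $O(n^{1/6})$ |
| four moments | $o(n^{1/10})$ | $O(n^{1/4})$ |
| eight moments | $o(n^{1/10})$ | $O(n^{3/10})$ |
| Gaussian | $o(n^{1/10})$ | $o(n^{1/3})$ |

If $\alpha_j\asymp e^{-aj}$, then (A-3) holds again, and the exact range over $\mathcal M_q(\Gamma)$ is $ak_n\le(1-2/q)\log n+O(1)$.

We turn to rates. Suppose that $\alpha_j\asymp j^{-a}$, $E(V_j,X)^4\le C\alpha_j^2$ and $|(b_l,V_j)|\le Cj^{-\tau}$ with $\tau>1/2$. The Cauchy–Schwarz inequality gives $E\|X\|^2(V_j,X)^2\le C\alpha_j$. Therefore

$$v(\alpha_k)\le C\sum_j\frac{\alpha_j}{(\alpha_j+\alpha_k)^{2}}=O(k^{a+1}),\qquad h(\alpha_k)=O(k^{1-2\tau}).$$

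With $k_n\asymp n^{1/(a+2\tau)}$, Proposition 3.4 yields

$$\|\hat\beta_{l,k_n}-b_l\|^2=O_p\big(n^{-(2\tau-1)/(a+2\tau)}\big).$$

Chen et al. (2023) prove this rate for the EDR space, using a variant of the estimator with empirical slices. They assume $\alpha_j-\alpha_{j+1}\ge cj^{-a-1}$ and $\tau>a/2+1$. For the spectra considered here, neither restriction is needed.

The second restriction matters even for Brownian motion. A smooth direction with $\beta(0)\ne0$, such as the function $(2t-1)^3$ in the simulations of Ferré and Yao, has coefficients of exact order $1/j$, by integration by parts. It violates $\tau>2$, while our bound gives a squared error $O_p(n^{-1/4})$.

## 5. Appendix

The letters $c$ and $C$ denote positive constants, which may depend on the model but not on $n$ or $k$. Let $\hat\Pi_k$ be the projector onto the range of $\Gamma_{n,k}$, and put

$$\Delta=\Gamma_n-\Gamma,\qquad Q=I-\hat\Pi_k,\qquad\hat\theta_s=\Gamma_{n,k}^+\hat\mu_s .$$

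Then $\Gamma_{n,k}^+\Gamma_n=\hat\Pi_k$, the projector $Q$ commutes with $\Gamma_n$, and $\|Q\Gamma_n\|_\infty=\hat\alpha_{k+1}$. By the strong law of large numbers, $\|\Delta\|_\infty$, $\bar X$, $\hat p_s-p_s$ and $\hat\mu_s-\mu_s$ tend to zero almost surely. The last three are $O_p(n^{-1/2})$.

### 5.1. Preliminary lemmas.

**Lemma 5.1.** *Let $\delta=\max_s(|\hat p_s-p_s|+\|\hat\mu_s-\mu_s\|+\|\hat\theta_s-\theta_s\|)$. There are $c$ and $C$ such that $\delta\le c$ implies $\|\hat\beta_{l,k}-b_l\|\le C\delta$ for all $l\le K$.*

*Proof.* Define $\Phi:\mathbb R^S\to H$ by $\Phi x=\sum_sx_s\hat p_s^{1/2}\hat\mu_s$, so that $\Gamma_{en}=\Phi\Phi^*$. The symmetric matrix $\Phi^*\Gamma_{n,k}^+\Phi$ has entries $(\hat p_s\hat p_{s'})^{1/2}(\hat\mu_s,\hat\theta_{s'})$. It has the same nonzero eigenvalues as $\Gamma_{n,k}^+\Gamma_{en}$, with the same multiplicities. If $x$ is a unit eigenvector of this matrix with eigenvalue $\lambda>0$, then

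$$\lambda^{-1/2}\Gamma_{n,k}^+\Phi x=\lambda^{-1/2}\sum_sx_s\hat p_s^{1/2}\hat\theta_s$$

is a $\Gamma_{n,k}$-normed eigenvector of $\Gamma_{n,k}^+\Gamma_{en}$. The same formulas without hats give $\lambda_l$ and $b_l$.

The empirical and population matrices differ by at most $C\delta$. Simple eigenvalues of a symmetric matrix, and their unit eigenvectors up to sign, are locally Lipschitz functions of the matrix. So (A-2) gives the result. □

**Lemma 5.2.** *Let $t=\alpha_k$, $A=\Gamma+tI$ and $\epsilon=\|A^{-1}\Delta\|_\infty$. Let $P$ be the projector onto the span of $\{V_j:\alpha_j\ge3t\}$. If $\epsilon\le1/4$, then*

$$\|\hat\theta_s-\theta_s\|\le4\|A^{-1}(\hat\mu_s-\mu_s)\|+7\epsilon\|\theta_s\|+\|(I-P)\theta_s\|.$$

*Proof.* The self-adjoint operator $A^{-1/2}\Delta A^{-1/2}$ is similar to $A^{-1}\Delta$, so its norm is at most $1/4$. Thus $-A/4\le\Delta\le A/4$, and the min-max principle gives $t/2\le\hat\alpha_k\le3t/2$. Since $(\Gamma_n+tI)^{-1}A=(I+A^{-1}\Delta)^{-1}$,

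$$\|\Gamma_{n,k}^+A\|_\infty\le\|\Gamma_{n,k}^+(\Gamma_n+tI)\|_\infty\,\|(\Gamma_n+tI)^{-1}A\|_\infty\le3\cdot\tfrac43=4 .$$

Next let $\Lambda=\Gamma^{-1}P$. Then $\Lambda=P\Lambda$, $\|\Lambda\|_\infty\le1/(3t)$ and $\|A\Lambda\|_\infty\le4/3$. The identity

$$QP=Q\Gamma\Lambda=(Q\Gamma_n)(QP)\Lambda-Q(\Delta A^{-1})(A\Lambda)$$

gives $\|QP\|_\infty\le\frac12\|QP\|_\infty+\frac43\epsilon$. Hence $\|Q\theta_s\|\le\frac83\epsilon\|\theta_s\|+\|(I-P)\theta_s\|$. It remains to insert these bounds into

$$\hat\theta_s-\theta_s=\Gamma_{n,k}^+(\hat\mu_s-\mu_s-\Delta\theta_s)-Q\theta_s .\qquad\square$$

For the next lemma, let $B_i$ and $R_i$ be the terms of (2.1) for observation $i$. Regress $1_{Y_i\in I_s}/\hat p_s$ on a constant and on $B_i$ by least squares. This gives an element $\tilde\theta_s$ of the EDR space and a residual vector $e_s\in\mathbb R^n$ such that

$$1_{Y_i\in I_s}/\hat p_s=1+(\tilde\theta_s,X_i-\bar X)+e_{si}.\tag{5.1}$$

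By the strong law, $\tilde\theta_s\to\theta_s$ almost surely. Define

$$U_s=\frac1n\sum_ie_{si}(X_i-\bar X)=\frac1n\sum_ie_{si}R_i,\qquad W_s=\Gamma_{n,k}^+U_s .$$

The two expressions for $U_s$ agree by the normal equations.

**Lemma 5.3.** *Let $k$ depend on $n$, and possibly on the sample. If $\hat\alpha_{k+1}\to0$ almost surely, then $\hat\theta_s-\theta_s-W_s\to0$ almost surely. This applies to every deterministic sequence $k_n\to\infty$.*

*Proof.* Multiplying (5.1) by $X_i-\bar X$ and averaging gives $\hat\mu_s=\Gamma_n\tilde\theta_s+U_s$. So $\hat\theta_s=\hat\Pi_k\tilde\theta_s+W_s$. Now $\|Q\Gamma\|_\infty\le\hat\alpha_{k+1}+\|\Delta\|_\infty\to0$. Since $\Gamma$ has dense range and $\|Q\|_\infty\le1$, it follows that $Q\theta_s\to0$. Hence $\hat\Pi_k\tilde\theta_s\to\theta_s$. The last claim follows from $\hat\alpha_{k+1}\le\alpha_{k+1}+\|\Delta\|_\infty$. □

The last lemma is classical. It is Chevet's inequality, in the sharp form of Gordon (1985), combined with Gaussian concentration.

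**Lemma 5.4.** *Let $G_1,\dots,G_N$ be i.i.d. centered Gaussian elements of $H$ with covariance $\Sigma$. For $x>0$, with probability at least $1-e^{-x^2/2}$,*

$$\Big\|\sum_iG_i\otimes G_i\Big\|_\infty^{1/2}\le\|\Sigma\|_\infty^{1/2}(\sqrt N+x)+(\operatorname{tr}\Sigma)^{1/2}.$$

### 5.2. Proof of Theorem 3.1.

We use Theorem 3.2 and Proposition 3.4, which are proved below without reference to Theorem 3.1. Write $k=k_n$, $t=\alpha_k$ and $x^{(j)}=(x,V_j)$.

**Sufficiency.** Assume (ii). Then $q>2$ and $t\to0$.

*Case $2<q<4$.* We use the Marcinkiewicz–Zygmund law in Hilbert space (de Acosta, 1981): if the $\zeta_i$ are i.i.d. and centered, and $E\|\zeta_1\|^a<\infty$ for some $1\le a<2$, then $n^{-1/a}\sum_{i\le n}\zeta_i\to0$ almost surely. Applied to the Hilbert–Schmidt operators $X_i\otimes X_i-\Gamma$ with $a=q/2$, it gives $\|\Delta\|_\infty=o_p(n^{2/q-1})=o_p(t)$. Also $\|\hat\mu_s-\mu_s\|=O_p(n^{-1/2})=o_p(t)$. Since $\|A^{-1}\|_\infty\le1/t$, Lemmas 5.2 and 5.1 give (i).

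*Case $q=4$.* The contractions $t(\Gamma+tI)^{-1}$ tend to zero pointwise as $t\to0$. By dominated convergence, $t^2v(t)\to0$. As $t^{-2}=O(n)$, we get $v(t)=o(n)$, and Proposition 3.4 applies.

*Case $q>4$.* Assumption (A-3) gives

$$\sum_j\frac{\alpha_j}{(\alpha_j+t)^{r+1}}\le\sum_{j\le k}\alpha_j^{-r}+t^{-r-1}\sum_{j>k}\alpha_j\le C\|\Gamma_k^+\|_r^r.\tag{5.2}$$

Write $v(t)=E\sum_j(X^{(j)})^2(1+\|X\|^2)(\alpha_j+t)^{-2}$ and fix $\ell$. The terms $j\le\ell$ contribute at most a constant $C_\ell$. To the others we apply Hölder's inequality for the measure $E\sum_{j>\ell}(X^{(j)})^2(\cdot)$, with the conjugate exponents $(q-2)/2$ and $(r+1)/2$. By (5.2),

$$v(t)\le C_\ell+C\omega_\ell\|\Gamma_k^+\|_r^{2r/(r+1)},\qquad\omega_\ell=\Big(E\big[\|(I-\Pi_\ell)X\|^2(1+\|X\|^2)^{\frac{q-2}2}\big]\Big)^{\frac2{q-2}},$$

where $C$ does not depend on $\ell$. Since $2r/(r+1)=q/(q-2)$, statement (ii) yields $\limsup v(t)/n\le C\omega_\ell$. Finally $\omega_\ell\to0$ as $\ell\to\infty$, by dominated convergence. So $v(t)=o(n)$, and Proposition 3.4 applies again.

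**Necessity.** Assume (i). In all the models below, $\varepsilon\sim N(0,1)$, $I_1=(0,\infty)$ and $I_2=(-\infty,0]$.

Suppose that $k_n$ equals a fixed $k$ infinitely often. Take $X$ Gaussian and $Y=X^{(j)}+\varepsilon$, where $\alpha_j<\alpha_k$. From $\hat\Pi_kV_j=\Gamma_{n,k}^+(\alpha_jV_j+\Delta V_j)$ we get $(\hat\alpha_k-\alpha_j)\|\hat\Pi_kV_j\|\le\|\Delta\|_\infty$. Hence $\|\hat\beta_{1,k}-b_1\|\ge\|Qb_1\|\to\|b_1\|$, contradicting (i). So $k_n\to\infty$.

Since $\mathcal M_q(\Gamma)$ contains Gaussian models, Theorem 3.2 now gives

$$\|\Gamma_k^+\|_1=o(n),\qquad\text{and in particular }nt\to\infty.\tag{5.3}$$

Suppose, for a contradiction, that $\eta_n=n^{1-2/q}/\|\Gamma_k^+\|_r$ tends to zero along a subsequence. We construct a model in which rare large observations create spurious correlations between $X^{(1)}$ and some of the retained components.

*Step 1: choice of weights.* Fix $\ell\ge1$.

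- If $q\le4$, put $J=\{k\}$, $\nu_k=1$ and $w_k=nt$.
- If $q>4$, put $\nu_j=\alpha_j^r\|\Gamma_k^+\|_r^r$ and $w_j=n\alpha_j/\nu_j$ for $j\le k$, and let $J=\{j:\ell<j\le k,\ w_j\ge1\}$.

In both cases, for all large $n$ we have $J\subset(\ell,k]$ and

$$\nu_j\ge1,\quad w_j=\frac{n\alpha_j}{\nu_j}\ge1\quad(j\in J),\qquad\frac12\le\sum_{j\in J}\frac1{\nu_j}\le1,\qquad\sum_{j\in J}\alpha_jw_j^{q/2-1}\le\eta_n^{q/2}.\tag{5.4}$$

For $q\le4$ this follows from (5.3). For $q>4$, we have $\sum_{j\le k}1/\nu_j=1$. The indices $j\le\ell$ contribute $o(1)$ to this sum, and those with $w_j<1$ contribute at most $\|\Gamma_k^+\|_1/n=o(1)$. The last inequality in (5.4) follows from $\alpha_jw_j^{q/2-1}=\eta_n^{q/2}/\nu_j$, which holds because $1+(1-r)(q/2-1)=-r$.

Starting from $n_0=1$, we choose sample sizes $n_1<n_2<\cdots$ and corresponding sets $J_1,J_2,\dots$ recursively. At stage $m$, first take $\ell_m\ge k_{n_{m-1}}$ such that

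$$\sum_{j>\ell_m}\alpha_j\le\frac1{2m\,n_{m-1}}.\tag{5.5}$$

Then take $n_m$ in the subsequence, so large that (5.4) holds with $\ell=\ell_m$ and

$$\eta_{n_m}\le2^{-m},\qquad n_m\alpha_{k_{n_m}}\ge m\Big(1+\sum_{j\in J_1\cup\dots\cup J_{m-1}}\alpha_jw_j\Big).\tag{5.6}$$

The sets $J_m$ are disjoint and do not contain $1$. So $\nu_j$ and $w_j$ are well defined on $\mathcal J=\bigcup_mJ_m$, and $\sum_{j\in\mathcal J}\alpha_jw_j^{q/2-1}\le1$.

*Step 2: the model.* Put $\pi_j=\alpha_j/w_j$ for $j\in\mathcal J$, $\pi_0=1-\sum_{j\in\mathcal J}\pi_j$ and $w_0=1$. By (5.5), $\pi_0\ge1/2$. Take the following independent variables:

- a label $L\in\{0\}\cup\mathcal J$ with distribution $(\pi_j)$;
- two uniform signs $\sigma$ and $\sigma'$;
- a centered Gaussian element $G$ with covariance $\pi_0^{-1}\sum_{j\notin\mathcal J\cup\{1\}}\alpha_jV_j\otimes V_j$.

With $\kappa=(\alpha_1/Ew_L)^{1/2}$, define

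$$X=\kappa\sigma'\sqrt{w_L}\,V_1+R,\qquad R=\begin{cases}G&\text{if }L=0,\\ \sigma\sqrt{w_L}\,V_L&\text{if }L\ne0,\end{cases}\qquad Y=X^{(1)}+\varepsilon .$$

Then $X$ has covariance $\Gamma$, and $E\|X\|^q\le C(1+\sum_{j\in\mathcal J}\alpha_jw_j^{q/2-1})<\infty$. Given $(L,\sigma')$, the variable $R$ is centered, so (A-1) holds. Moreover $\mu_1=-\mu_2=c_0V_1$ with $c_0>0$, so (A-2) holds with $K=1$ and $b_1=\alpha_1^{-1/2}V_1$. The model therefore belongs to $\mathcal M_q(\Gamma)$.

Write $\hat\mu=\hat\mu_1$ and $\hat\theta=\hat\theta_1$. With two slices, $\Gamma_{en}$ is a multiple of $\hat\mu\otimes\hat\mu$. Hence $\hat\theta=(\hat\mu,\hat\beta_{1,k})\hat\beta_{1,k}$ whenever $\hat\beta_{1,k}\ne0$, and (i) implies

$$\hat\theta\to_p(c_0/\alpha_1)V_1.\tag{5.7}$$

From now on $n=n_m$, $J=J_m$ and $m\to\infty$. Put $g=\min_{j\in J}\alpha_j/\sqrt{\nu_j}$. Since $\alpha_j^2/\nu_j=\alpha_jw_j/n$, we have $g\ge\sqrt{t/n}$, and so $1/n=o(g)$. When $q\le4$, we have $g=t$.

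*Step 3: components with inflated variance.* Let $N_j=\#\{i:L_i=j\}$ and $Z_j=\sum_{i:L_i=j}\sigma_i\sigma_i'$. For $j\in J$, only the observations with label $j$ have a nonzero $j$th coordinate. Hence

$$\Gamma_nV_j=d_jV_j+u_jV_1-\bar X^{(j)}\bar X,\qquad d_j=\frac{\alpha_jN_j}{\nu_j},\quad u_j=\frac{\kappa\alpha_jZ_j}{\nu_j}.\tag{5.8}$$

The count $N_j$ is binomial with mean $\nu_j$. Put $\zeta_j=(N_j-\nu_j)/\sqrt{\nu_j}$ and

$$J^*=\{j\in J:\ 1/48\le\zeta_j\le48,\ Z_j^2\ge N_j/4\}.$$

For $j\in J^*$ we have

$$t+g/48\le d_j\le49\alpha_j,\qquad u_j^2/\alpha_j^2\ge\kappa^2/(4\nu_j).\tag{5.9}$$

We now bound $P(j\in J^*)$ from below. Since $E\zeta_j=0$, $1/2\le E\zeta_j^2\le1$ and $E\zeta_j^4\le4$, Hölder's inequality gives $E\zeta_j^+=\frac12E|\zeta_j|\ge1/12$. Splitting this expectation at $1/48$ and $48$ gives

$$E\zeta_j^+\le\tfrac1{48}+\tfrac1{48}+P(1/48\le\zeta_j\le48)^{1/2},$$

so the last probability is at least $24^{-2}$. The Paley–Zygmund inequality gives $P(Z_j^2\ge N_j/4\mid N_j)\ge3/16$. Thus $P(j\in J^*)$ is bounded below by an absolute constant. By (5.4), the variable

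$$\Xi_m=\sum_{j\in J^*}\frac1{\nu_j}\quad\text{satisfies}\quad0\le\Xi_m\le1,\qquad E\,\Xi_m\ge c.\tag{5.10}$$

*Step 4: the discarded subspace.* By (5.5) at stage $m+1$, with probability tending to one all the labels $L_i$ are at most $k$. On this event, only observations with label $0$ have coordinates beyond $k$. The min-max principle then gives

$$n\hat\alpha_{k+1}\le\Big\|\sum_{i:L_i=0}G_i'\otimes G_i'\Big\|_\infty,\qquad G_i'=(I-\Pi_k)G_i .$$

The covariance of $G_i'$ has norm at most $t/\pi_0$ and trace $o(1)$. Also $\sqrt{N_0}=\sqrt{n\pi_0}+O_p(1)$. Lemma 5.4, applied given the labels, yields $(n\hat\alpha_{k+1})^{1/2}\le\sqrt{nt}+o_p(1)$. Hence $\hat\alpha_{k+1}\le t+o_p(g)$. By (5.9), with probability tending to one,

$$d_j-\hat\alpha_{k+1}\ge g/49\qquad\text{for all }j\in J^*.\tag{5.11}$$

Next write $\Gamma_nV_1=d_1V_1+y$, where $d_1=(\Gamma_nV_1,V_1)\to\alpha_1$ and

$$y=\frac1n\sum_iX_i^{(1)}R_i-\bar X^{(1)}\bar R .$$

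The last term is $O_p(1/n)$. On the event that all labels are at most $k$, we may multiply the $i$th summand by $1_{L_i\le k}$. The summands are then centered, and the second moment of their average is at most

$$\frac{\kappa^2}n\Big(\operatorname{tr}\Gamma+\sum_{j\in\mathcal J,\ j\le k}\alpha_jw_j\Big).$$

For $q>4$ this is $O(1/n)$, since $w_j\le w_j^{q/2-1}$. For $q\le4$ it is $O(t/m+t^2)$, by (5.6). In both cases it is $o(g)$, so $\|y\|=o_p(\sqrt g)$.

Applying $Q$ to $\Gamma_nV_1=d_1V_1+y$ gives $(d_1-\hat\alpha_{k+1})\|QV_1\|\le\|y\|$. Since $\hat\mu=c_0V_1+O_p(n^{-1/2})$, we conclude that

$$\|QV_1\|+\|Q\hat\mu\|+\|\bar X\|=o_p(\sqrt g).\tag{5.12}$$

*Step 5: conclusion.* Apply $Q$ to (5.8) and use (5.11). For $j\in J^*$ this gives

$$\|QV_j\|\le\frac{49}g\big(|u_j|\,\|QV_1\|+|\bar X^{(j)}|\,\|\bar X\|\big).$$

By (5.12), it follows that $|(Q\hat\mu,QV_j)|\le o_p(1)\,(|u_j|+|\bar X^{(j)}|)$, uniformly in $j\in J^*$.

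Now $\hat\mu=\Gamma_n\hat\theta+Q\hat\mu$. Taking the $j$th coordinate and using (5.8),

$$\hat\mu^{(j)}=d_j\hat\theta^{(j)}+u_j\hat\theta^{(1)}-\bar X^{(j)}(\bar X,\hat\theta)+(Q\hat\mu,QV_j).$$

By (5.7) and (5.9), with probability tending to one,

$$c\,|u_j|\le49\alpha_j|\hat\theta^{(j)}|+|\hat\mu^{(j)}|+|\bar X^{(j)}|\qquad\text{for all }j\in J^*.$$

Divide by $\alpha_j$, square and sum over $J^*$. Using (5.9) again,

$$c\,\Xi_m\le\sum_{j\ge2}(\hat\theta^{(j)})^2+\sum_{j=2}^k\frac{(\hat\mu^{(j)})^2+(\bar X^{(j)})^2}{\alpha_j^2}.$$

The first sum is $o_p(1)$ by (5.7). For $j\ge2$, both $X^{(j)}$ and $X^{(j)}1_{Y>0}$ are centered with variance at most $\alpha_j$. So the second sum is $O_p(\|\Gamma_k^+\|_1/n)$, which is $o_p(1)$ by (5.3). Thus $\Xi_m\to_p0$, contradicting (5.10). □

### 5.3. Proof of Theorem 3.2.

Write $k=k_n$ and $D_n=n^{-1}\operatorname{tr}\Gamma_{n,k}^+$. We first show that $D_n$ governs the size of the $W_s$.

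Let $F\subset\mathbb R^n$ be the orthogonal complement of the constant vector and of the $K$ vectors $(B_{il})_{i\le n}$. It contains the $e_s$, and almost surely has dimension $d=n-K-1$. Given the sample, let $\mathsf O$ be Haar distributed on the orthogonal maps that fix $F^\perp$ pointwise.

Since $X$ is Gaussian, the $R_i$ are i.i.d. centered Gaussian and independent of $(B_i,Y_i)_{i\le n}$. So replacing each $X_i$ by $\sum_{i'}\mathsf O_{i'i}X_{i'}$ preserves the law of the sample. This replacement leaves $\bar X$, $\Gamma_n$, the $B_i$ and the $e_s$ unchanged. Consequently,

$$\big(D_n,(W_s)_s\big)\ \text{ has the same law as }\ \big(D_n,(n^{-1/2}T\mathsf Oe_s)_s\big),\tag{5.13}$$

where $Tx=n^{-1/2}\Gamma_{n,k}^+\sum_ix_i(X_i-\bar X)$ for $x\in\mathbb R^n$.

We have $TT^*=\Gamma_{n,k}^+$, so the squared Hilbert–Schmidt norm of $T$ is $nD_n$. The operator $T$ annihilates constants. For $b$ in the EDR space, it maps the vector $n^{-1/2}((b,X_i-\bar X))_i$, whose squared length is $(\Gamma_nb,b)$, to $\hat\Pi_kb$. Hence the restriction of $T$ to $F^\perp$ has Hilbert–Schmidt norm $O(1)$ almost surely.

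For $e\in F$, the vector $\mathsf Oe$ is uniform on the sphere of radius $|e|$ in $F$. Given the sample, $\|n^{-1/2}T\mathsf Oe\|^2$ therefore has mean

$$\frac{|e|^2}{d}(D_n-\delta_n),\qquad\text{where }0\le\delta_n=O(1/n)\text{ almost surely}.\tag{5.14}$$

This variable is a nonnegative combination of squared coordinates of a uniform unit vector, and each such coordinate has fourth moment at most $3/d^2$. Its conditional second moment is thus at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half of (5.14) with conditional probability at least $1/12$.

Since $|e_s|^2\le n/\hat p_s$, (5.13) and (5.14) also give

$$\|W_s\|^2=O_p(D_n).\tag{5.15}$$

**Sufficiency.** Under (3.1), $k\le\alpha_1\|\Gamma_k^+\|_1=o(n)$. For $j\le k$, $\hat\alpha_j$ is at least the $j$th eigenvalue of $\Pi_k\Gamma_n\Pi_k$. The $k\times k$ matrix of $n\Pi_k\Gamma_n\Pi_k$ is Wishart with $n-1$ degrees of freedom and scale $\operatorname{diag}(\alpha_1,\dots,\alpha_k)$. The formula for the mean of an inverse Wishart matrix gives

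$$ED_n\le\frac{\|\Gamma_k^+\|_1}{n-k-2}\to0 .$$

Consistency follows from (5.15) and Lemmas 5.3 and 5.1.

**Necessity.** We work along a subsequence on which $\|\Gamma_k^+\|_1\ge cn$. Apply Lemma 5.4 with $x=\sqrt n$ to the variables $(I-\Pi_{j-1})X_i$. By the min-max principle, with probability at least $1-ne^{-n/2}$,

$$\hat\alpha_j\le C\max(\alpha_j,1/n)\qquad\text{for all }j\le n .$$

As $\Gamma_n$ has rank $n-1$ almost surely, on this event

$$D_n\ge c\sum_{j\le\min(k,\,n-1)}\min\Big(1,\frac1{n\alpha_j}\Big)\ge c'>0.\tag{5.16}$$

Indeed, the sum is at least $\min(1,\|\Gamma_k^+\|_1/n)$ if $k<n$, and at least $(n-1)\min(1,1/(n\alpha_1))$ otherwise.

Suppose that $\hat\beta=\hat\beta_{l,k}\to_pb_l$ for some $l$. The associated eigenvalue is $\hat\lambda=(\Gamma_{en}\hat\beta,\hat\beta)$, which tends to $\lambda_l$ in probability. The eigenvector equations read

$$\hat\lambda\hat\beta=\sum_s\hat c_s\hat\theta_s,\qquad\lambda_lb_l=\sum_sc_s\theta_s,$$

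where $\hat c_s=\hat p_s(\hat\mu_s,\hat\beta)\to_pc_s=p_s(\mu_s,b_l)$. By Lemma 5.3, $\sum_s\hat c_sW_s\to_p0$. With (5.15) and (5.16), this gives

$$\Big\|\sum_sc_sW_s\Big\|^2=o_p(D_n).\tag{5.17}$$

Now let $e=\sum_sc_se_s$. Then $|e|^2/n$ converges almost surely to the residual variance $\sigma_l^2$ in the linear regression of $\sum_s(\mu_s,b_l)1_{Y\in I_s}$ on $B$. This variable takes finitely many values and has variance $\lambda_l>0$. It cannot be an affine function of the Gaussian vector $B$, so $\sigma_l^2>0$. By (5.13), (5.14), (5.16) and the Paley–Zygmund bound,

$$\liminf P\Big(\Big\|\sum_sc_sW_s\Big\|^2\ge\sigma_l^2D_n/3\Big)\ge\frac1{12},$$

which contradicts (5.17). □

### 5.4. Proof of Theorem 3.3.

All limits in this proof hold almost surely, and $k=\hat k_n$. Since $E\|X\|^2<\infty$, we have $\max_{i\le n}\|X_i\|^2=o(n)$. So $\rho_n\to0$, and $\hat\alpha_{k+1}<\hat\alpha_1\rho_n^\gamma\to0$. Moreover $\|W_s\|\le\|U_s\|/(\hat\alpha_1\rho_n^\gamma)$. By Lemmas 5.3 and 5.1, it suffices to show that $\|U_s\|=o(\rho_n^\gamma)$.

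Let $M_n=\max_{i\le n}(1+|B_i|^2)$ and $a_n=n^{1-\gamma}M_n^\gamma$. We have $\max_{i\le n}\|X_i-\bar X\|^2=n\rho_n\operatorname{tr}\Gamma_n$ and $n\rho_n\ge1$. Hence $M_n=O(n\rho_n)$, and $a_n/n=O(\rho_n^\gamma)$.

By (5.1), $nU_s$ is a linear combination, with convergent coefficients, of the sums $\sum_{i\le n}g_iR_i$, where $g_i$ is $1$, $1_{Y_i\in I_s}$ or a coordinate of $B_i$. It is therefore enough to prove that

$$\sum_{i\le n}g_iR_i=o(a_n).\tag{5.18}$$

Let $\mathcal F$ be the $\sigma$-field generated by the whole sequence $(B_i,Y_i)_{i\ge1}$. The $g_i$ and $a_i$ are $\mathcal F$-measurable. By (2.1), the $R_i$ are independent and centered given $\mathcal F$. The variables

$$\chi_i=1+|B_i|^2+E(\|R_i\|^2\mid B_i,Y_i)$$

are i.i.d. and integrable. Since $g_i^2\le1+|B_i|^2\le M_i$,

$$E\big(\|g_iR_i/a_i\|^2\mid\mathcal F\big)\le\frac{(1+|B_i|^2)^{1-2\gamma}\chi_i}{i^{2-2\gamma}}\le\Big(\frac{\chi_i}i\Big)^{2-2\gamma}.$$

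These bounds are almost surely summable. Indeed, $\chi_i\le i$ eventually, by the Borel–Cantelli lemma, and since $2-2\gamma>1$,

$$\sum_iE\big[(\chi_i/i)^{2-2\gamma}1_{\chi_i\le i}\big]\le C\,E\chi_1<\infty .$$

Given $\mathcal F$, the series $\sum_ig_iR_i/a_i$ thus has independent centered terms with summable variances, so it converges almost surely. As $a_n$ increases to infinity, Kronecker's lemma gives (5.18). □

### 5.5. Proof of Proposition 3.4.

We use the notation of Lemma 5.2 with $k=k_n$. The Hilbert–Schmidt norm of $A^{-1}(X\otimes X)$ is $\|X\|\,\|A^{-1}X\|$. Hence

$$E\Big\|A^{-1}\Big(\frac1n\sum_iX_i\otimes X_i-\Gamma\Big)\Big\|_\infty^2\le\frac{v(t)}n,\qquad E\|A^{-1}\bar X\|^2\le\frac{v(t)}n .$$

It follows that $\epsilon^2=O_p(v(t)/n)=o_p(1)$. Next, when $\hat p_s>0$,

$$\hat\mu_s-\mu_s=\frac1{n\hat p_s}\sum_i(X_i-\mu_s)1_{Y_i\in I_s}-\bar X .$$

The summands are centered, and $E\big[\|A^{-1}(X-\mu_s)\|^21_{Y\in I_s}\big]\le E\|A^{-1}X\|^2\le v(t)$. So $\|A^{-1}(\hat\mu_s-\mu_s)\|^2=O_p(v(t)/n)$.

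Finally, $\theta_s$ is a fixed combination of the $b_l$, so $\|(I-P)\theta_s\|^2\le Ch(t)\to0$. Lemma 5.2 now gives

$$\|\hat\theta_s-\theta_s\|^2=O_p\big(v(t)/n+h(t)\big).$$

Since $v(t)\ge v(\alpha_1)>0$, this bound also covers the squared errors of $\hat p_s$ and $\hat\mu_s$. Lemma 5.1 completes the proof. □

## References

[1] de Acosta, A. (1981). Inequalities for B-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* **9**, 157–161.

[2] Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* **18**, 971–1013.

[3] Bosq, D. (1991). Modelization, non-parametric estimation and prediction for continuous time processes. In: Roussas, G. (Ed.), *Nonparametric Functional Estimation and Related Topics*, NATO ASI Series, 509–529.

[4] Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **7**, 331–368.

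[5] Cardot, H., Ferraty, F. and Sarda, P. (1999). Functional linear model. *Statist. Probab. Lett.* **45**, 11–22.

[6] Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777; *Statist. Sinica*, doi:10.5705/ss.202023.0396.

[7] Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235–238.

[8] Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

[9] Ferré, L. and Villa, N. (2006). Multilayer perceptron with functional inputs: an inverse regression approach. *Scand. J. Statist.* **33**, 807–823.

[10] Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

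[11] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

[12] Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

[13] Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Statist.* **42**, 43–62.

[14] Kokoszka, P., Stoev, S. and Xiong, Q. (2019). Principal components analysis of regularly varying functions. *Bernoulli* **25**, 3864–3882.

[15] Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–342.

[16] Lian, H. (2015). Functional sufficient dimension reduction: convergence rates and multiple functional case. *J. Statist. Plann. Inference* **167**, 58–68.

[17] Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580–610.
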